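\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Cov}{\widetilde{\mathrm{Cov}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{A Tight $(1-1/e)$ Guarantee for Complement Information of Coverage Functions and Hypergraph Cuts with Given Part Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complement Submodular Information (CSI), $f(A)+f(V\setminus A)-f(V)$, scores a selection by the structure it shares with the data left behind. It was proposed for robust selection and data splitting, with a greedy guarantee of $1-1/e$ up to an additive curvature term. For general $f$ this term cannot be removed: polynomially many queries cannot beat $1/2$, however small the curvature is.

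We give a purely multiplicative $(1-1/e-\eps)$-approximation for every coverage function $f$, using only its value oracle. It applies to splits into any number of parts of any prescribed sizes, and improving on $1-1/e$ is NP-hard. The result includes the CSI versions of Facility Location, Graph Cut, Set Cover, Probabilistic Set Cover, the usual Feature Based functions, and LogDet for attractive Gaussian models. It also settles the approximability of Hypergraph Max $k$-Cut with given sizes of parts, for which Ageev and Sviridenko obtained the ratio $1/2$ in 2000.
\end{abstract}

\section{Introduction}

A good train/validation/test split places the patterns of a dataset, including rare ones, in more than one part. Iyer~\cite{iyer26} models this goal for two parts by the \emph{Complement Submodular Information}
\[
I_f(A;V\setminus A)=f(A)+f(V\setminus A)-f(V)
\]
of a monotone submodular function $f$. Following work on sensor placement~\cite{ksg}, he bounds the value of greedy selection by $(1-1/e)\OPT$ minus an additive term of order $k\,\kappa_k(f)\max_i f(\{i\})$, where $k$ is the budget and $\kappa_k$ is a curvature. That term can exceed $\OPT$. This leaves open whether these objectives admit a true $1-1/e$ guarantee, and what can be done with three or more parts.

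General methods cannot answer the question. CSI is symmetric and submodular, and for that class Feldman~\cite{feldman} achieves $0.432$ under a cardinality constraint, while $1/2$ is a query barrier~\cite{fmv}. However, most of the objectives in~\cite{iyer26} come from \emph{coverage} functions. Their CSI is the cut function of a hypergraph, which may have exponentially many hyperedges.

Ageev and Sviridenko~\cite{as00,as04} studied maximum cuts with prescribed part sizes in explicit hypergraphs. Their pipage rounding achieves $1-(1-1/r)^r-r^{-r}$ on hyperedges of size $r$. This is at least $1-1/e$ for $r\ge3$, but only $1/2$ for $r=2$. Semidefinite programming does better in special cases, including hypergraph bisection~\cite{xu} and graphs with two parts~\cite{fl,rt,mpv}. To our knowledge, $1/2$ has remained the best ratio for the general problem. The two techniques pull in opposite directions. Pairs require correlated rounding, while large hyperedges already attain only $1-1/e$ under independent rounding and have nothing to spare.

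Our contributions are as follows.
\begin{itemize}
\item We give a $(1-1/e-\eps)$-approximation for the CSI of any coverage function, and so for hypergraph cuts, with arbitrarily many parts of exactly prescribed sizes. The constant is optimal.
\item We design one rounding that preserves marginals and achieves $1-1/e$ on hyperedges of all sizes. It correlates only the items that hesitate between two parts, and only by a calibrated amount.
\item We implement the algorithm with value queries to $f$, without access to the hypergraph.
\end{itemize}

\section{Preliminaries}

Let $|V|=n$ and $\alpha=1-1/e$. A \emph{coverage function} has the form
\[
f(A)=\sum_{\emptyset\ne T\subseteq V} w_T\,\one[T\cap A\neq\emptyset],\qquad w_T\ge0 .
\]
We call the sets $T$ hyperedges, and write $f(A\mid B)=f(A\cup B)-f(B)$. Fix positive integers $k_1,\dots,k_q$ with $q\ge2$ and sum $n$. A partition $(A_1,\dots,A_q)$ is \emph{feasible} if $|A_j|=k_j$ for all $j$. We identify partitions with labelings $X\in[q]^V$.

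We use the Lasserre hierarchy. A function of $X$ has \emph{degree} at most $d$ if it is a sum of functions of at most $d$ labels each. A \emph{level-$\ell$ pseudo-distribution} $\mu$ is a linear functional $\pE$ on functions of degree at most $2\ell$ such that
\[
\pE1=1,\qquad \pE P^2\ge0\ \ (\deg P\le\ell),\qquad \pE[(|A_j|-k_j)P]=0\ \ (\deg P<2\ell).
\]
Any $\ell$ labels have a true joint distribution. Covariance matrices of degree-one functions are positive semidefinite. Conditioning on one label lowers the level by one. We write $x_{ij}=\pE\one[X_i=j]$ and $x_i=(x_{ij})_j$, so that $\sum_ix_{ij}=k_j$. As is customary, we ignore the exponentially small numerical error of semidefinite programming.

\section{Complement Information of a Split}

\subsection{Definition}
For a partition into $q$ parts, define
\[
D_f(A_1,\dots,A_q)=f(V)-\sum_{j=1}^q f(A_j\mid V\setminus A_j).
\]
This is the submodular analogue of dual total correlation~\cite{han}, and $D_f(A,V\setminus A)=I_f(A;V\setminus A)$. For a coverage function, $f(A_j\mid V\setminus A_j)=\sum_{T\subseteq A_j}w_T$. Hence $D_f$ is the weight of the hyperedges that are \emph{cut}, meaning that they meet at least two parts. Let $\OPT$ be its maximum over feasible partitions.

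\subsection{Properties}
Two consequences of known lower bounds limit what is possible.

\begin{proposition}\label{p:hard}
For all fixed $q\ge2$ and $\eps>0$, approximating $\OPT$ within $\alpha+\eps$ is NP-hard, even for Facility Location with symmetric $0/1$ similarities.
\end{proposition}

\begin{proposition}\label{p:curv}
For every $\eps>0$, a $(1/2+\eps)$-approximation of $\max_{|A|=k}I_f(A;V\setminus A)$ over monotone submodular $f$ of curvature at most $\eps$ requires exponentially many value queries.
\end{proposition}

Our main result matches the first bound.

\begin{theorem}\label{t:main}
For every $\eps>0$ there is a randomized algorithm with the following guarantee. Given a value oracle for a coverage function $f$ and any sizes $k_1,\dots,k_q$, it runs in time $n^{\poly(1/\eps)}$ and returns a feasible partition with
\[
\E\,D_f(A_1,\dots,A_q)\ \ge\ (1-1/e-\eps)\,\OPT .
\]
\end{theorem}

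The number $q$ is part of the input. Trying every size gives the same ratio for $\max_{|A|\le k}I_f(A;V\setminus A)$.

\section{Instantiations}

Table~\ref{tab} lists objectives from~\cite{iyer26} to which Theorem~\ref{t:main} applies. Similarities and features in the first four rows are nonnegative.

\begin{table}[h]
\centering\small
\caption{CSI objectives as hypergraph cuts.}\label{tab}
\begin{tabular}{lll}
\toprule
Objective & Term of $f(A)$ & Hyperedges\\
\midrule
FLCI & $\max_{j\in A}s_{ij}$ & $\{j:s_{ij}>t\}$, integrated over $t>0$\\
GCCI & $s_{ij}\one[A\cap\{i,j\}\neq\emptyset]$ & pairs\\
PSCCI, Set Cover CI & $1-\prod_{j\in A}(1-p_{ij})$ & random set with independent marginals $p_{ij}$\\
FBCI, Bernstein $\psi$ & $\psi(\sum_{j\in A}x_{j\ell})$ & mixtures of the previous row\\
LogDetCI, attractive $S$ & $\log\det S_A$ & vertex sets of closed walks\\
\bottomrule
\end{tabular}
\end{table}

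\paragraph{Feature Based functions.}
A normalized Bernstein function is $\psi(z)=cz+\int_0^\infty(1-e^{-tz})\,d\nu(t)$ with $c,\nu\ge0$. Examples are $\sqrt z$, $\log(1+z)$ and $1-e^{-z}$. Each integrand gives a Probabilistic Set Cover term.

\paragraph{LogDet.}
Call $S\succ0$ \emph{attractive} if $S^{-1}$ is nonpositive off the diagonal, as for a regularized Laplacian kernel. Diagonal rescaling adds a modular function to $f$ and leaves $D_f$ unchanged. So assume $S^{-1}=I-R$ with $R\ge0$ entrywise. By Perron--Frobenius, $R$ has spectral radius below one. Jacobi's identity gives the classical loop expansion
\[
\log\det S_A=\sum_{m\ge1}\frac{\operatorname{tr}R^m-\operatorname{tr}(R_{V\setminus A})^m}{m},
\]
which is a nonnegative sum over closed walks meeting $A$.

\section{Optimization}

This section describes the algorithm. Theorem~\ref{t:round} is proved in Appendix~B, and all other statements in Appendix~A.

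\subsection{Meeting the Size Constraints}
For a row-stochastic $n\times q$ matrix $p$, let $G(p)$ be the expected value of $D_f$ when each item $i$ independently draws its label from the row $p_i$. The \emph{overload} of $p$ is $\omega(p)=\max_j\sum_ip_{ij}/k_j-1\ge0$.

\begin{lemma}\label{l:pipage}
From $p$ one can efficiently sample a feasible partition of expected value at least $G(p)/(1+\omega(p))^2$.
\end{lemma}

\begin{lemma}\label{l:few}
At the cost of a factor $1-3\eps$, one may assume $q=O(\eps^{-3})$.
\end{lemma}

\subsection{Rounding with Limited Correlation}
Fix a pseudo-distribution of level at least three. For an item $i$, let $\pi_i=\{a,b\}$ be its two most likely labels, with $x_{ia}\ge x_{ib}$ and ties broken arbitrarily. Put
\[
g_i=x_{ia}-x_{ib},\quad \theta_i=1-x_{ia}-x_{ib},\quad \Lambda_i=x_{ia}(1-g_i),\quad
\sigma_i=\one[X_i=a]-\one[X_i=b].
\]
Call $i$ \emph{active} if $\Lambda_i>1/e$. For active items define
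\[
t_i=\sqrt{\tfrac3{10}-\tfrac98g_i^2},\qquad \rho_{ii}=1,\qquad
\rho_{uv}=\frac{\Cov(\sigma_u,\sigma_v)}{\sqrt{(1-g_u^2)(1-g_v^2)}}\quad(u\ne v).
\]
The matrix $\rho$ is positive semidefinite, since $\sigma_i$ has variance $1-g_i^2-\theta_i\le1-g_i^2$. Draw independent centered Gaussian vectors $Z^1,\dots,Z^q$, each with covariance $\rho$. For active $i$ set
\[
\xi_i=\operatorname{sign}(Z_i^a+Z_i^b),\qquad p_i=x_i+\tfrac12t_i\xi_i(\mathbf e_a-\mathbf e_b),
\]
and for inactive $i$ set $p_i=x_i$. Thus a random hyperplane~\cite{gw} only tilts the marginals. Softening a hyperplane cut by independent noise appears in work on set splitting~\cite{ae}, and preserving marginals is central to~\cite{rt}.

Let $T^*$ be the set of active items of $T$, and let $N_{ia}=\one[X_i\neq a]$. When $|T^*|\le3$, take a spanning tree $\mathcal T$ on $T^*$ of maximum weight for the weights $\pE N_{ua}N_{va}$, and set
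\[
L_{T,a}=\sum_{i\in T}N_{ia}-\sum_{\{u,v\}\in\mathcal T}N_{ua}N_{va}.
\]
This is Hunter's bound~\cite{hunter}. It counts the components of a forest on $T\setminus A_a$, so $L_{T,a}\ge\one[T\not\subseteq A_a]$.

\begin{theorem}\label{t:round}
The matrix $p$ is well defined and row-stochastic, and $p\le2x$. If labels are drawn independently from $p$, each $T$ with $|T|\ge2$ is cut with overall probability at least $\alpha U_T$, where
\[
U_T=\begin{cases}
\pE\one[X_u\neq X_v] & T=\{u,v\},\\
\min\{1,\min_a\pE L_{T,a}\} & |T|\ge3,\ |T^*|\le3,\\
1 & |T^*|\ge4.
\end{cases}
\]
\end{theorem}

\subsection{Controlling the Overload}
The columns of $p$ have the right sums in expectation. We concentrate them by conditioning, as in~\cite{brs,rt}, with a potential suited to parts of very different sizes.

\begin{lemma}\label{l:cond}
For some $\ell=\poly(q/\eps)$, any level-$\ell$ pseudo-distribution can be efficiently conditioned on the sampled labels of at most $\ell-3$ adaptively chosen items so that the subsequent rounding satisfies $\E\,\omega(p)\le2\eps$. The expectation includes the conditioning.
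\end{lemma}

\subsection{Implementation with a Value Oracle}
Let $W=\sum_{|T|\ge2}w_T$. A uniformly random feasible partition separates any given pair with probability at least $2/n$, so $W\le n\OPT$. The next lemma turns Theorem~\ref{t:round} into an upper bound on $D_f$ that the oracle can estimate.

\begin{lemma}\label{l:oracle}
For every $\mu$ of level at least three there is a degree-two function $Q_\mu$ such that $Q_\mu\ge D_f$ on all labelings and
\[
\alpha\,\pE Q_\mu\le \E\,G(p)+5\eps\OPT .
\]
An unbiased estimate of its coefficient vector, of norm at most $n^{\poly(q/\eps)}W$, can be computed in time $n^{\poly(q/\eps)}$.
\end{lemma}

The algorithm uses these upper bounds as gradients in online gradient ascent over pseudo-distributions. It then conditions and rounds a random iterate, and applies Lemma~\ref{l:pipage}.

\section{Conclusion}
For coverage functions, maximizing complement information has the same approximation threshold as maximizing coverage, for any number of parts. The algorithm is polynomial for fixed $\eps$, but its exponent is far from practical. The theorem does not cover Saturated Coverage with a hard threshold, arbitrary concave $\psi$, or LogDet with a general kernel. We leave those cases open.

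\appendix
\section{Proofs for the Algorithm and the Lower Bounds}
Assume throughout that $\eps\le1/4$ and $W>0$.

\subsection{Proof of Proposition~\ref{p:hard}}
Maximum $k$-Coverage is NP-hard to approximate within any constant above $\alpha$~\cite{feige}. Take an instance with $m$ sets, $k\ge q$, and every element in some set. Create $k+1$ items per set and $N$ items per element. Put $s_{uv}=1$ if $u=v$ or if $u,v$ represent an incident set and element, and $s_{uv}=0$ otherwise. Let $k_1=n-k$ and choose the other sizes arbitrarily.

The hyperedge of an element item has more than $k$ members. It is therefore cut exactly when it meets $V\setminus A_1$. So, up to an additive $k+(k+1)m$, the objective is $N$ times the coverage of the sets represented outside $A_1$. A polynomially large $N$ completes the reduction. \qed

\subsection{Proof of Proposition~\ref{p:curv}}
By~\cite{fmv}, exponentially many queries are needed to approximate within $1/2+\eps$ the unconstrained maximum of a symmetric submodular $h:2^V\to[0,1]$ with $h(\emptyset)=0$. For large $M$, the function $f(A)=h(A)/2+M|A|$ is monotone with curvature at most $\eps$, and its CSI is $h$. Trying all $k$ reduces the first problem to ours. \qed

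\subsection{Proof of Lemma~\ref{l:pipage}}
The column sums of $p/(1+\omega)$ are at most $k_j$. Hence there is a probability vector $z$ such that the rows $p_i'=(p_i+\omega z)/(1+\omega)$ have column sums exactly $k_j$. To sample from $p'$, sample from $p$ and keep each label independently with probability $1/(1+\omega)$, redrawing it from $z$ otherwise. A cut hyperedge has two witnesses, so $G(p')\ge G(p)/(1+\omega)^2$.

Now use pipage rounding~\cite{as00}. All row and column sums are integers, so the fractional entries, if any, contain a cycle in the item--label graph. Add $s$ and $-s$ alternately along it. Each column on the cycle has two entries moving in opposite directions. Thus every product $\prod_{i\in T}p'_{ij}$ is concave in $s$, and $G$ is convex in $s$. Choose one of the two extreme feasible values of $s$, with mean zero. This makes another entry integral and does not decrease $\E G$. Repeat. \qed

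\subsection{Proof of Lemma~\ref{l:few}}
Let $J=\lceil1/\eps\rceil$ and suppose $q>J^3+J$. Keep the $J^3$ largest parts. Let the other, \emph{small}, parts have total size $K$ and largest size $\kappa$. Merge them greedily into $J$ nonempty groups, each of size at least $K/J-\kappa$. Splitting the groups again cannot decrease the value of a solution.

To bound the merged optimum, take an original optimum and relabel the items of small parts independently. If $K\ge J^2\kappa$, use a uniform label among the $J$ groups. Otherwise use a uniform label among the $J^3$ large parts. In both cases the overload is at most $1/(J-1)$. A hyperedge of size at least two that contains a relabeled item is cut with probability at least $1-1/J$, and the others are unaffected. By Lemma~\ref{l:pipage}, the merged optimum is at least $(1-1/J)^3\OPT$. \qed

\subsection{Proof of Lemma~\ref{l:cond}}
Let $H_j$ be the set of active $i$ with $j\in\pi_i$. By Lemma~\ref{l:active} below, these items have $x_{ij}>1/5$, so $|H_j|\le5k_j$. Put $\eta=\eps^2/q^2$, and call $\mu$ \emph{balanced} if
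\[
\sum_{u,v\in H_j}|\Cov(\sigma_u,\sigma_v)|\le\eta k_j^2\quad\text{for all }j.
\]
For $u,v\in H_j$ we have $|\mathrm{Cov}(p_{uj},p_{vj})|\le|\Cov(\sigma_u,\sigma_v)|$. For $u\ne v$ this follows from~\eqref{e:sign} below, and for $u=v$ from $3/40\le1-g_u^2-\theta_u$. So a balanced $\mu$ gives $\E\,\omega\le q\sqrt\eta=\eps$.

Define $F_j(x)=\sum_{b\neq j}x_jx_b/(x_j+x_b)$ on the simplex, with $0/0=0$. The potential $\Psi=\sum_jk_j^{-1}\sum_iF_j(x_i)$ is concave and lies in $[0,q^2]$. If $x_j\ge1/5$, the tangent to $F_j$ at $x$ exceeds $F_j(x')$ by
\[
\sum_{b\ne j}\frac{(x_j'x_b-x_jx_b')^2}{(x_j+x_b)^2(x_j'+x_b')}\ \ge\ \|z\|_2^2\ \ge\ \frac{\|x-x'\|_1^2}{100q},\qquad z=x_j'x-x_jx'.
\]
The last step uses $x_j(x-x')=z-(\sum_bz_b)x$.

If $\mu$ is unbalanced, some $j$ and $v\in H_j$ satisfy $\sum_{u\in H_j}|\Cov(\sigma_u,\sigma_v)|\ge\eta k_j/5$. Sample $X_v$ and condition on it. The new marginals have $\E x_u'=x_u$ for all $u$, and $\E\|x_u'-x_u\|_1\ge|\Cov(\sigma_u,\sigma_v)|$. By Cauchy--Schwarz, $\Psi$ drops by at least $\eta^2/(12500q)$ in expectation.

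Repeat until $\mu$ is balanced, for at most $\lceil12500q^3/\eta^3\rceil$ steps. The expected number of steps is at most $12500q^3/\eta^2$, so we end unbalanced with probability at most $\eta\le\eps$. Even then $\omega\le1$, since $p\le2x$. \qed

\subsection{Proof of Lemma~\ref{l:oracle}}
Let $\delta=\eps/(5q)$, and let $d$ be the least integer with $qn\,e^{-d\delta^2/8}\le\eps/n$. The polynomial $P(z)=\Pr[\mathrm{Bin}(d,z)\ge d/e]$ has coefficients of total absolute value at most $3^d=n^{\poly(q/\eps)}$. Write $U_{T,a}=\pE L_{T,a}\in[0,n]$.

Set $Q_\mu=\sum_{|T|\ge2}w_TQ_T$. Here $Q_T$ is the cut indicator if $|T|=2$, it is $1$ if $|T^*|\ge4$, and otherwise
\[
Q_T=1-\sum_aP(e^{-U_{T,a}})(1-L_{T,a}).
\]
Since $\one[T\subseteq A_a]\ge(1-L_{T,a})_+$, we have $Q_\mu\ge D_f$.

\emph{Value.} In the third case, replacing each $P(e^{-U_{T,a}})$ by $\one[U_{T,a}<1]$ would give $\pE Q_T\le U_T$. If $|U_{T,a}-1|>\delta$, then $|e^{-U_{T,a}}-1/e|\ge\delta/4$. By Hoeffding's inequality, such labels contribute a total error of at most $\eps/n$.

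Every other label contributes at most $\delta$, and if one exists then $U_T\ge1/5$. Indeed, an active $i\in T$ gives $U_{T,b}\ge1-x_{ib}>1/5$ for all $b$, while $T^*=\emptyset$ gives $U_{T,a}+U_{T,b}\ge3$ for all $a\neq b$. Hence $\pE Q_T\le(1+\eps)U_T+\eps/n$ in every case. Now use Theorem~\ref{t:round}, $W\le n\OPT$, and the bound $G(p)\le4\OPT$ from Lemma~\ref{l:pipage}.

\emph{Estimation.} The oracle gives $f(V)-f(V\setminus S)=\sum_{T\subseteq S}w_T$. From this we recover $w_T$ for $|T|\le2$, and so can evaluate $h(S)=\sum_{T\subseteq S,\,|T|\ge3}w_T$ and $W$.

Fix a set $B$ of at most three active items, a label $a$, and an integer $0\le s\le d$. Let $S$ contain each inactive $i$ independently with probability $e^{-s(1-x_{ia})}$, and put
\[
h_B(S)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}h(S\cup B')\in[0,W].
\]
This is the weight of the $T$ with $|T|\ge3$, $T^*=B$ and $T\setminus B\subseteq S$. Use the same tree for all $T$ with $T^*=B$, so that $L_{T,a}=L_{B,a}+\sum_{i\in T\setminus B}N_{ia}$. Then
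\[
e^{-sU_{B,a}}\,\E h_B(S)=\sum_{|T|\ge3,\ T^*=B}w_Te^{-sU_{T,a}}.
\]
Using $h_B(S)-h_B(S\setminus\{i\})$ instead restricts the sum to $T\ni i$. After expanding $P$, these sums, $h(V)$ and the pair weights give every coefficient of $Q_\mu$ within the stated bounds. \qed

\subsection{Proof of Theorem~\ref{t:main}}
Apply Lemma~\ref{l:few} and take $\ell$ from Lemma~\ref{l:cond}. The moment vectors of level-$\ell$ pseudo-distributions form a compact convex set $\mathcal P$. Its semidefinite description has size $n^{O(\ell)}$, and its diameter is at most some $D=n^{O(\ell)}$.

For $\mu\in\mathcal P$, the conditioning procedure is a decision tree with at most $q^\ell$ leaves. Each leaf is an event $\mathcal E$ on at most $\ell-3$ labels. Define
\[
\overline Q_\mu=\sum_{\mathcal E}\one_{\mathcal E}\,Q_{\mu\mid\mathcal E},
\]
where a branch of probability zero is a leaf that uses the constant $W$ in place of $Q_{\mu\mid\mathcal E}$. Then $\overline Q_\mu\ge D_f$, and its degree is at most $\ell$.

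Let $v(\mu)$ be the expected value obtained by conditioning, rounding and applying Lemma~\ref{l:pipage}. Since $G/(1+\omega)^2\le\OPT$ and $\omega\le1$, the last step loses at most $3\omega\OPT$. Lemmas~\ref{l:cond} and~\ref{l:oracle} therefore give
\begin{equation}\label{e:val}
v(\mu)\ge\alpha\,\pE_\mu\overline Q_\mu-11\eps\OPT .
\end{equation}

Start from any $\mu_1\in\mathcal P$. At step $s$, compute an unbiased estimate $\widehat Q_s$ of the coefficient vector of $\overline Q_{\mu_s}$, of norm at most $B=n^{\poly(1/\eps)}W$. Let $\mu_{s+1}$ be the Euclidean projection of $\mu_s+D\widehat Q_s/(B\sqrt N)$ onto $\mathcal P$. The regret bound for online gradient ascent~\cite{zink} states that
\[
\sum_{s=1}^N\langle\widehat Q_s,\mu^*-\mu_s\rangle\le DB\sqrt N\qquad\text{for every }\mu^*\in\mathcal P.
\]
Take $\mu^*$ to be the point mass at an optimal partition, and $N=\lceil(DBn/(\eps W))^2\rceil=n^{\poly(1/\eps)}$. Each $\overline Q_{\mu_s}$ is at least $\OPT$ at that partition. So for a uniform $s\le N$, the expectation of $\pE_{\mu_s}\overline Q_{\mu_s}$ is at least $(1-\eps)\OPT$. By~\eqref{e:val}, $\E v(\mu_s)\ge(\alpha-12\eps)\OPT$. Rescaling $\eps$ finishes the proof. \qed

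\section{Proof of Theorem~\ref{t:round}}

Let $\varphi(\rho)=\frac2\pi\arcsin\rho$. The ratio $\varphi(\rho)/\rho$ lies in $[2/\pi,1]$, and it is at most $2/3$ when $|\rho|\le1/2$. For distinct active items, the Gaussian sign formula gives
\begin{equation}\label{e:sign}
\E\,\xi_u\xi_v=\varphi\bigl(\tfrac12|\pi_u\cap\pi_v|\,\rho_{uv}\bigr).
\end{equation}
We may reverse the order of the labels in $\pi_i$ by negating $\sigma_i$, $g_i$ and $\xi_i$. This preserves $p_i$ and~\eqref{e:sign}, and $\Lambda_i$ keeps its original value. Let $\hat\sigma_i$ equal $\sigma_i$ when $\sigma_i\neq0$, and a private fair sign otherwise. These signs have means $g_i$ and correlations $\rho_{uv}$. Finally, put
\[
\tau_i^2=\frac{t_i^2}{1-g_i^2}=\frac98-\frac{33}{40(1-g_i^2)}\le0.3,
\]
with $\tau_i\ge0$. If $|g_i|\le0.36$, then $\tau_i^2\ge0.177$.

\subsection{Active Items}

\begin{lemma}\label{l:active}
Let $i$ be active, with two largest marginals $h\ge l$. Then
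\[
g_i^2<\tfrac4{15},\quad h<0.76,\quad l>0.213,\quad \Lambda_i\le\tfrac18(2-\theta_i)^2,\quad\theta_i<\tfrac27,\quad \tfrac12t_i\le l .
\]
Moreover, $\E\|p_i\|_2^2\le0.65$ and $\E\|p_i\|_4^4<1/e$.
\end{lemma}

\begin{proof}
Drop the index and take $g=h-l$, so that $h(1-g)>1/e$. From $h\le(1+g)/2$ we get $g^2<1-2/e$, which gives the first two bounds. The next three follow by AM--GM from $h+(1-g)=1+l$ and $2h+(1-g)=2-\theta$. Also,
\[
l>\frac1{e(1-g)}-g\ge\Bigl(1-\frac e4\Bigr)(1-g)>0.32(1-g),
\]
whereas $\frac9{22}(1-g)^2-t^2=\frac{135}{88}(g-\frac4{15})^2$ gives $t/2\le0.32(1-g)$.

With $z=g+t\xi$, the vector $p_i$ is majorized by $(\frac{1+z}2,\frac{1-z}2,0,\dots,0)$. We have $\E z^2=0.3-g^2/8$ and $\E z^4\le0.09+4g^2t^2$. Hence $\E\|p_i\|_2^2\le(1+\E z^2)/2\le0.65$, and
\[
\E\|p_i\|_4^4\le\tfrac18(1+6\E z^2+\E z^4)\le\tfrac18(2.89+0.45g^2-4.5g^4)<0.363.\qedhere
\]
\end{proof}

This proves the first sentence of Theorem~\ref{t:round}. It also settles the case $|T^*|\ge4$: by AM--GM, four active items agree with probability at most $\frac14\sum_i\E\|p_i\|_4^4<1/e$.

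\subsection{An Inequality for Two Signs}

\begin{lemma}\label{l:signs}
Distinct active items satisfy
$1-g_ug_v-t_ut_v\varphi(\rho_{uv})\ge\frac{19}{30}(1-\pE\sigma_u\sigma_v)$.
\end{lemma}

\begin{proof}
Write $g_i=\tanh y_i$, $M=\cosh(y_u-y_v)$, $N=\cosh(y_u+y_v)$ and $s=-\rho_{uv}$. Multiplying by $30\cosh y_u\cosh y_v$ turns the claim into
\begin{equation}\label{e:two}
11M+30\tau_u\tau_v\varphi(s)\ge19s .
\end{equation}
This is immediate for $s\le11/19$, using $30\tau_u\tau_v\le9$ when $s<0$. Assume $s>11/19$. The events $\hat\sigma_u=\hat\sigma_v=\pm1$ have nonnegative probability, which gives $s\le e^{-|y_u+y_v|}$.

Since $80\tau_i^2=57-33\cosh2y_i$, we have
\[
(80\tau_u\tau_v)^2=(57N-33M)^2-(57^2-33^2)(N^2-1).
\]
Fix $s$ and $y_u+y_v$, and let $M$ grow from $1$ until one of the $\tau_i$ vanishes. On this interval $57N-33M\ge0$, so $\tau_u\tau_v$ is concave in $M$. It suffices to check~\eqref{e:two} at the endpoints.

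If $\tau_u=0$, then $19/11=\cosh2y_u\le Me^{|y_u+y_v|}\le M/s$, as required.

If $M=1$, write $s=1-z^2/2$ with $0\le z\le1$. From $N\le(s+1/s)/2$ we get $30\tau_u\tau_v\ge9-99z^4/(64s)\ge9-3z^4$. Also $\varphi(s)=1-\frac4\pi\arcsin\frac z2\ge1-\frac23z$. So the difference of the two sides of~\eqref{e:two} is at least
\[
(1-3z)^2+z^2\bigl(\tfrac12-3z^2+2z^3\bigr).
\]
For $z\le1/2$ both terms are nonnegative. For $z\ge1/2$ the first is at least $z^2$ and the second is at least $-z^2/2$.
\end{proof}

\subsection{Hyperedges of Size Two}
Let $T=\{u,v\}$, and put
\[
C=\pE\one[X_u=X_v],\quad K=\langle x_u,x_v\rangle,\quad K'=\E\langle p_u,p_v\rangle,\quad\Gamma=\Cov(\sigma_u,\sigma_v).
\]
We must show that $K'\le1/e+\alpha C$.

Let $a$ be the top label of $v$, with mass $h$. Then $K\le h-|g_v|(1-x_{ua})$ and $x_{ua}\le1-h+\min(C,h)$. Hence
\begin{equation}\label{e:K}
K\le\Lambda_v+|g_v|\min(C,h).
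\end{equation}

\paragraph{Case 1: an item, say $v$, is inactive.}
Here $K'=K$. The affine inequality $\Lambda_v+|g_v|z\le1/e+\alpha z$ holds at $z=0$. It also holds at $z=h$, where its left side is $h$. So~\eqref{e:K} suffices. In the remaining cases both items are active.

\paragraph{Case 2: $\pi_u\cap\pi_v=\emptyset$.}
Again $K'=K$. Every marginal of an active $i$ is at most $0.8-\theta_i$. Thus
\[
K\le(0.8-\theta_u)\theta_v+(0.8-\theta_v)\theta_u=0.32-2(0.4-\theta_u)(0.4-\theta_v)<1/e.
\]

\paragraph{Case 3: $\pi_u=\pi_v$.}
Order the two pairs alike. Then $K'=K+\frac12t_ut_v\varphi(\rho_{uv})$, and
\begin{equation}\label{e:same}
2K\le1+g_ug_v-\theta_u-\theta_v+3\theta_u\theta_v,\qquad
\pE\sigma_u\sigma_v\le2C-1+\theta_u+\theta_v .
\end{equation}
Since $19/30>\alpha$, Lemma~\ref{l:signs} gives
\[
2K'\le2(1/e+\alpha C)-(\theta_u+\theta_v)/e+3\theta_u\theta_v .
\]
We are done unless $1/\theta_u+1/\theta_v<3e$. In that event, as $\theta_i<2/7$, both values exceed $0.214$, and the larger, say $\theta_v$, exceeds $0.245$. By Lemma~\ref{l:active}, $|g_u|,|g_v|<1-0.214-0.426=0.36$ and $\Lambda_v<0.386$. Moreover,~\eqref{e:same} gives $\Gamma\le2(C-K)+1/4$.

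If $\Gamma\ge0$, then $K'\le K+\Gamma/2\le C+1/8$. Also $K'\le0.65$ by Lemma~\ref{l:active}. Averaging these bounds with weights $\alpha$ and $1/e$ gives $K'\le\alpha C+0.32$. If $\Gamma<0$, then by~\eqref{e:K},
\[
K'\le K+\tfrac{0.177}{\pi}\Gamma\le K+\tfrac1{18}\Gamma\le\tfrac89K+\tfrac19C+\tfrac1{72}\le0.36+0.44C .
\]

\paragraph{Case 4: $\pi_u=\{a,b\}$ and $\pi_v=\{a,c\}$ with $b\ne c$.}
Now $a$ denotes the common label, and we put it first in both pairs. By~\eqref{e:sign},
\[
K'=K+\lambda\Gamma\quad\text{for some}\quad \tau_u\tau_v/(4\pi)\le\lambda\le1/40 .
\]
Let $x=x_{ua}$ and $y=x_{va}$. Suppose first that $x+y<1/2$, so $x,y\in(0.21,0.29)$. Then
\[
K\le xy+(1-x-\theta_u)\theta_v+(1-y-\theta_v)\theta_u\le(x-\tfrac27)(y-\tfrac27)+\tfrac{16}{49}<0.34,
\]
because the middle expression increases in each $\theta_i\le2/7$. As $|\Gamma|\le1$, we get $K'<0.365$.

Otherwise put $s=x+y-1\in[-0.5,0.52]$ and $d=x-y$, and note that $C\ge s_+$. Let $P,P'$ be the distributions $x_u,x_v$ conditioned on avoiding $a$. They have modes $b$ and $c$, so $P'_b\le1/2$. It follows that $\langle P,P'\rangle\le1/2$: this is clear if $P_b\le1/2$, and otherwise we use $\langle P,P'\rangle\le P_bP_b'+(1-P_b)(1-P_b')$. Therefore
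\begin{equation}\label{e:cross}
K\le xy+\tfrac12(1-x)(1-y)=\tfrac38+\tfrac14s+\tfrac38(s^2-d^2).
\end{equation}

The probability that neither label is $a$ is at most $C-s$. Expanding $\pE\sigma_u\sigma_v$ over the outcomes $(a,a),(b,c),(a,c),(b,a)$ thus gives
\[
\Gamma\le C+3(C-s)-\bigl[x_{ub}+x_{vc}+(x-x_{ub})(y-x_{vc})\bigr].
\]
The bracket increases in $x_{ub}\ge\frac57-x$ and in $x_{vc}\ge\frac57-y$. Hence $\Gamma\le4C-\frac{18}7s-(s^2-d^2)-\frac{25}{49}$. For every $\lambda'\in[0.014,0.025]$ we obtain
\begin{equation}\label{e:lin}
K+\lambda'\Gamma\le\bigl(\tfrac38-\tfrac1{140}\bigr)+s\bigl[\tfrac14-\tfrac{18}7\lambda'+(\tfrac38-\lambda')s\bigr]+0.1C\le\tfrac1e+\alpha C,
\end{equation}
since $\frac38-\frac1{140}<0.36786<1/e$ and the square bracket lies in $[0,0.445]$. If $\Gamma\ge0$, take $\lambda'=0.025$.

If $\Gamma<0$, we may assume $K>1/e+\alpha C$. Then~\eqref{e:cross} gives
\[
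\tfrac38d^2+\bigl(\alpha s_+-\tfrac14s-\tfrac38s^2\bigr)<0.0072 .
\]
The parenthesis is at least $|s|/16$, so $|s|<0.12$ and $|d|<0.14$. In this range it is at least $0.2|s|\ge\frac38(2|d||s|+s^2)$. Thus $|d|+|s|<0.14$, and $x,y\in(0.43,0.57)$. All marginals of $u$ and $v$ are then below $0.57$, so activity forces $|g_u|,|g_v|<1-1/(0.57e)<0.36$. Consequently $\lambda\ge0.177/(4\pi)>0.014$, and~\eqref{e:lin} applies with $\lambda'=\lambda$.

\subsection{Larger Hyperedges}
Let $r=|T|\ge3$ and $m=|T^*|\le3$. Choose the label $a$ that minimizes $\Sigma=\sum_{i\in T}(1-x_{ia})$. Put
\[
\nu=\Sigma/r,\qquad U=\min\{1,\pE L_{T,a}\}\in[0,1],\qquad\Delta=\Sigma-U\ge0 .
\]
Odd moments of $\xi$ vanish. So $T$ is uncut with probability $M+R$, where
\[
M=\sum_j\prod_{i\in T}x_{ij},\qquad
R=\sum_{\{u,v\}\subseteq T^*}c_{uv}\sum_{j\in\pi_u\cap\pi_v}\ \prod_{i\in T\setminus\{u,v\}}x_{ij}.
\]
Here $c_{uv}=\mathrm{Cov}(p_{uj},p_{vj})$ for any $j\in\pi_u\cap\pi_v$, and $c_{uv}=0$ if there is no such label. Each inner sum is at most one. By~\eqref{e:sign}, $c_{uv}\le3/40$, and $c_{uv}\le1/40$ if $\pi_u\neq\pi_v$. We show that $M+R\le1-\alpha U$.

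By AM--GM, the $j$th term of $M$ is at most the $r$th power of the average of $x_{ij}$ over $T$. The largest of these averages is $1-\nu$. Hence
\begin{equation}\label{e:M}
M\le\min\{(1-\nu)^r+\nu^r,\ (1-\nu)^{r-1}\},
\end{equation}
and the terms with $j\ne a$ sum to at most $\nu\min(\nu,1-\nu)^{r-1}\le\min(\nu,1/2)^r$.

\paragraph{Case A: $m\ge2$ and some active item has $a\notin\pi_i$.}
Such an item has $x_{ia}<2/7$. Bounding the term of $a$, the other terms, and $R$ in turn gives the following.
\begin{center}
\begin{tabular}{ll}
\toprule
Situation & Bound on $M+R$\\
\midrule
$m=2$, different pairs & $\frac27(0.76)+\frac18+\frac1{40}<0.3672$\\[2pt]
$m=2$, equal pairs & $(\frac27)^2+\frac18+\frac3{40}<0.29$\\[2pt]
$m=3$, $r\ge4$, all pairs equal & $(\frac27)^3+\frac1{16}+\frac9{40}<0.32$\\[2pt]
$m=3$, $r\ge4$, otherwise & $\frac27(0.76)^2+\frac1{16}+\frac18<0.36$\\
\bottomrule
\end{tabular}
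\end{center}
It remains to treat $m=r=3$. The pairs are not all equal, since otherwise one of their labels would have average above $5/14$, contrary to the choice of $a$. So $R\le1/8$. Let $\nu'=\min(\nu,1/2)$, which lies in $[0.39,0.5]$. Applying AM--GM to the other two factors of the term of $a$ gives
\[
M\le\max_{0\le z\le2/7}\tfrac14z(3-3\nu'-z)^2+\nu'^3=\tfrac1{14}\bigl(\tfrac{19}7-3\nu'\bigr)^2+\nu'^3<0.231,
\]
by convexity and evaluation at the endpoints. Thus $M+R<1/e$ throughout Case A.

\paragraph{Case B: $m\le1$, or $a\in\pi_i$ for all $i\in T^*$.}
For distinct $u,v\in T^*$, put $y_{uv}=\pE N_{ua}N_{va}$. We first show that positive correlation in the rounding is paid for by overlap in the relaxation:
\begin{equation}\label{e:link}
c_{uv}\le0.19\,(y_{uv}-0.05)_+ .
\end{equation}
Put $a$ first in both pairs. We may assume $\rho_{uv}>0$. Let
\[
z_i=\tfrac12(1-g_i)>0.24,\qquad z=\sqrt{z_uz_v},\qquad s=\sqrt{z_u(1-z_u)z_v(1-z_v)}\le z(1-z).
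\]
Since $\hat\sigma_i=-1$ implies $X_i\neq a$,
\[
y_{uv}-0.05\ge z^2+\rho_{uv}s-0.05\ge\rho_{uv}(z^2+s-0.05).
\]
On the other hand, $t_i^2/4=\frac98z_i(1-z_i)-\frac{33}{160}$. By AM--GM, $c_{uv}\le\rho_{uv}t_ut_v/4\le\rho_{uv}(\frac98s-\frac{33}{160})$. Now~\eqref{e:link} follows from
\[
\tfrac98s-0.19(z^2+s)\le0.935z-1.125z^2<0.195<\tfrac{33}{160}-0.0095 .
\]
The tree defining $L_{T,a}$ has weight at most $\Delta$. So any one or two of the $y_{uv}$ sum to at most $\Delta$, and three sum to at most $3\Delta/2$.

\emph{Suppose $r\ge4$.} The derivative of $e^{4\nu}((1-\nu)^4+\nu^4)$ has the sign of $\nu^2(1+\nu)-(1-\nu)^3$, which is increasing. So the maximum of that function on $[0,1/2]$ is $\max(1,e^2/8)=1$. By~\eqref{e:M},
\[
M\le\bigl((1-\nu)^4+\nu^4\bigr)^{r/4}\le e^{-\Sigma}\quad(\nu\le\tfrac12),\qquad M\le\tfrac18<e^{-2}\quad(\nu\ge\tfrac12).
\]
If $m\le2$, then $R\le\min(0.075,0.19\Delta)$. If $m=3$, each inner sum in $R$ involves an active item and at least one more item, so it is at most $0.76$. Then $R\le0.76\min(0.225,0.285\Delta)$. With $\Delta'=\min(\Delta,1)$, both cases give
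\[
M+R\le e^{-U-\Delta'}+0.22\Delta'\le1-\alpha U .
\]
The last inequality holds at the four corners of $[0,1]^2$, and hence everywhere by convexity.

\emph{Suppose $r=3$.} Apply~\eqref{e:link}, distinguishing whether all three $c_{uv}$ are positive. This gives
\[
R\le B(\Delta):=\min\bigl\{0.225,\ \max\{0.19\Delta,\ 0.285(\Delta-0.1)\}\bigr\}.
\]
By~\eqref{e:M}, $M\le H(\Sigma)$, where $H(\Sigma)=1-\Sigma+\Sigma^2/3$ for $\Sigma\le3/2$, and $H(\Sigma)=(1-\Sigma/3)^2$ for $3/2\le\Sigma\le3$. The slopes of $B$ are below $\alpha$. So for fixed $\Sigma$, the quantity $B(\Sigma-U)+\alpha U$ is largest at $U=\min(1,\Sigma)$.

If $\Sigma\le1$, the claim then follows from $H(\Sigma)\le1-\frac23\Sigma$. Otherwise we need $H(1+\Delta)+B(\Delta)\le1/e$. Without the cap $0.225$, the left side is convex on $[0,0.5]$ and on $[0.5,0.89]$. Its values at $0$, $0.5$ and $0.89$ are $1/3$, $0.364$ and $0.36205$. For $\Delta\ge0.89$, the capped expression is at most $0.37^2+0.225=0.3619$. All of these are below $1/e$, which completes the proof of Theorem~\ref{t:round}. \qed

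\end{document}
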